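# The Cost of Free Motion: Almost-Linear Selection Error in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adversarial MDP with known transitions, losses that stay in one closed normal cone of the occupancy polytope share an optimal policy and have zero face-crossing price. A learner that does not know the cone still pays to find it. It may have to guess at each of the $H$ layers, and one wrong guess can cost order $H$, which suggests a total of order $H^2$. We show that the total is at most $H^{1+o(1)}$ in every MDP with $\exp(H^{o(1)})$ states and actions, however many rounds are played. More generally, against a policy whose cumulative gap to the per-round optimum is at most $\Delta$, we obtain regret $\sqrt{H\Delta}+H$ up to subpolynomial factors, and both terms are necessary. For deterministic transitions the overhead is a product of two logarithms, and we prove that this sharper bound fails for stochastic transitions. The main tool is a multiscale splitting of the Bellman advantage, which estimates a policy's gap from a short message with variance controlled by that gap.

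## 1 Introduction

Consider a routing service that sends a driver along a highway with many exits. Delays change daily, but one route is optimal every day. Other routes tie with it until their first bad day, so the service can find it only by elimination. In the normal-fan geometry of Hidajat (2026), such a loss sequence stays in one closed cone. Its face-crossing price is zero, and after the first round all regret is within-face selection error.

This error can be large. Give the highway an exit at each of its first $H/2$ layers, each leading to a separate absorbing state. In round $t$, put loss one per step on the $t$-th absorbing state and zero elsewhere. A learner that randomizes uniformly over the actions not yet eliminated takes exit $t$ with probability one half. It pays order $H^2$ in total, although staying on the highway was always optimal.

The example combines two observations of Hidajat (2026). Degenerate faces leave a selection error that the price does not measure, and an error at layer $h$ can be amplified by the causal factor $H-h+1$. We ask whether their combination is unavoidable. *While finding the cone, must a learner pay the causal factor at every layer?*

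On a complete binary tree it must, because the state records every past decision. We show that on a state space of size $\exp(H^{o(1)})$, a good learner pays the equivalent of only $H^{o(1)}$ such errors.

**Contributions.**

1. We bound the total cost of motion inside an unknown cone by $H^{1+o(1)}$, for arbitrary transitions, whenever $\log(SA)=H^{o(1)}$ (Corollary 1). Entropic learning on Bellman advantages gives $\widetilde O(H^2)$.
2. We extend the bound to arbitrary losses and switching comparators (Theorem 1). The proof rests on a short sketch of a policy's optimality gap (Theorem 2).
3. We obtain $O(H\log(2H)\log(2SAH))$ for deterministic transitions, and show that stochastic transitions can be polynomially more expensive at the same $S$, $A$ and $H$ (Proposition 1).

## 2 Related work

**Optimal faces and small-loss regret.** Hidajat (2026) bounds each round's selection error by a face diameter times a prediction error, and the sum of these bounds can grow with the number of rounds. Dynamic-regret bounds (Zhao et al., 2022) and data-dependent bounds (Li et al., 2026) can also grow while one policy stays optimal. The closest general result is that of Sakaue (2026), who proves regret $O(GW+\sqrt{GW\Delta})$ for online convex optimization. Here $\Delta$ is the comparator's cumulative gap, $G$ bounds Euclidean gradient norms, and $W$ is a mean width of the domain. For our losses $G=\sqrt{SAH}$, and $GW$ is of order $H^{3/2}$ already with one state and two actions.

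**Occupancy measures and lifted regularizers.** Our update is a standard relative-entropy projection (Koolen et al., 2010; Zimin and Neu, 2013) with fixed-share mixing (Herbster and Warmuth, 1998). Replacing losses by advantages is the loss-shifting device of Jin et al. (2021). Together these give the $\widetilde O(H^2)$ baseline. Rahmanian et al. (2017) and Fan et al. (2025) run entropic updates on lifted polytopes, and our deterministic lift uses the midpoint recursion of Savitch (1970). Our sketches resemble the protocols of Faenza et al. (2015), which compute a slack matrix in expectation. We allow signed outputs and control their variance.

**Entropy and harmonic functions.** Entropy limits how fast harmonic functions vary along a Markov chain (Benjamini et al., 2015), and Lemma 1 is an argument of this kind. We combine it with martingale control variates (Henderson and Glynn, 2002) at several levels, in the spirit of Giles (2008). The lower bound uses the familiar $1/\sqrt k$ bias of random access codes (Ambainis et al., 2008).

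## 3 Selection inside a normal cone

### 3.1 Gaps and faces

The MDP has $S$ states, $A$ actions, horizon $H$, a known initial law $\rho$ and known kernels $P_h$. Its occupancy polytope $\mathcal Q$ is the convex hull of the occupancies $q^\pi$ of deterministic Markov policies. In round $t$ the learner plays $q_t\in\mathcal Q$ and then sees $\ell_t\in[0,1]^{H\times S\times A}$. Define the gap
$$g_\ell(q)=\langle q,\ell\rangle-\min_{q'\in\mathcal Q}\langle q',\ell\rangle,\qquad g_t=g_{\ell_t}.$$
The optimal face is $F_t=\{q\in\mathcal Q:g_t(q)=0\}$, and $\mathrm{DReg}_T=\sum_{t\le T}g_t(q_t)$. The face-crossing price is $\min_{F_{t-1}}g_t$. For a play in $F_{t-1}$, the selection error is the gap minus the price. The losses lie in one closed normal cone exactly when $\bigcap_tF_t\neq\emptyset$.

### 3.2 The cost of finding the cone

For a sufficiently large absolute constant $C$, put
$$m=\log(16SAHT),\qquad \Lambda_T=\exp\Bigl(C\sqrt{\log m\cdot\log(mH)}\Bigr).$$
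Thus $\Lambda_T=H^{o(1)}$ whenever $\log(SAT)=H^{o(1)}$. To cover learners that hold a face, we allow a nonempty face $\mathcal C_t$ to be prescribed before each round. The unconstrained problem has $\mathcal C_t=\mathcal Q$.

**Theorem 1 (Almost-linear selection cost).** *For every MDP, every $T$ and every $\varepsilon\in(0,1]$, there is a deterministic learner with $q_t\in\mathcal C_t$ such that, for every loss sequence, every interval $\mathcal I\subseteq\{1,\dots,T\}$ and every $u\in\bigcap_{t\in\mathcal I}\mathcal C_t$,*
$$\sum_{t\in\mathcal I}g_t(q_t)\le(1+\varepsilon)\sum_{t\in\mathcal I}g_t(u)+\frac{H\Lambda_T}{\varepsilon}.$$
*For deterministic transitions, $\Lambda_T$ can be replaced by $Cm\log(2H)$, and each play solves a convex program of polynomial size.*

The theorem follows from Propositions 2 and 3 and Theorem 2 below.

**Corollary 1 (Cost of free motion).** *There is a learner that, whenever $\bigcap_tF_t\ne\emptyset$, plays in $F_1\cap\dots\cap F_{t-1}$ and satisfies $\mathrm{DReg}_T\le H\Lambda_{SAH}$ for all $T$. For deterministic transitions the bound is $O(H\log(2H)\log(2SAH))$.*

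*Proof.* Set $\mathcal C_1=\mathcal Q$ and $\mathcal C_{t+1}=\mathcal C_t\cap F_t$. A round with $\mathcal C_{t+1}=\mathcal C_t$ has zero gap, so discard it and repeat the play. Every other round lowers the dimension of the face, which happens fewer than $SAH$ times. Apply Theorem 1 to these rounds with $\varepsilon=1$. ∎

For general losses, suppose a comparator $u_1,\dots,u_T$ has at most $\kappa$ constant pieces and total gap at most $\Delta$. Summing Theorem 1 over the pieces with $\varepsilon=\min\{1,\sqrt{\kappa H\Lambda_T/\Delta}\}$ gives
$$\sum_t\langle q_t-u_t,\ell_t\rangle\le2\sqrt{\kappa H\Lambda_T\Delta}+\kappa H\Lambda_T .$$
The following lower bounds are proved in Appendix B.

**Proposition 1 (Unavoidable selection error).**

*(a) For $H\ge2$ and $\Delta\ge0$, there is a three-state MDP with random losses on which every learner has expected regret $\Omega(\sqrt{H\Delta}+H)$ against the best fixed policy, whose total gap is at most $\Delta$.*

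*(b) Let $k$ be a power of two, $J\ge1$ an integer and $H\ge2Jk$. There is a two-action MDP with at most $2^k(2k)^J$ states, and a random loss sequence with $\bigcap_tF_t\neq\emptyset$, on which every learner has expected dynamic regret at least $HJ\sqrt k/4$.*

The case $k=1$ is the binary tree. It is deterministic and gives $\Omega(H\log S)$, so the deterministic bound is tight up to a factor $\log H$ when $A=2$ and $H\le S\le2^{H/2}$.

Taking $J=\lfloor k/\log_2(2k)\rfloor$, $S=4^k$ and $H=2k^2$ instead gives
$$\Omega\Bigl(H\,\frac{\log^{3/2}S}{\log\log S}\Bigr)=\Omega\Bigl(\frac{H^{7/4}}{\log H}\Bigr).$$
Every deterministic MDP of that size costs only $O(H^{3/2}\log H)$.

## 4 Sketching the gap

### 4.1 Definition and the regret bound

We describe a policy by a random message that does not depend on the loss. Once the loss is known, the message alone must give a good estimate of the policy's gap.

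**Definition 1 (Gap sketch).** Let $B\ge1$ and $\delta\ge0$. A $(B,\delta)$-sketch consists of a finite message set $\mathcal M$, a function $X_\ell:\mathcal M\to[-B,B]$ for each loss, and a polytope $\mathcal P$ of pairs $(\mu,q)$. Each $\mu$ is a probability law on $\mathcal M$, and $\mathcal P$ projects onto $\mathcal Q$. For every $\ell$ and every $(\mu,q)\in\mathcal P$ we require
$$\Bigl|\langle\mu,X_\ell\rangle-\frac{g_\ell(q)}H\Bigr|\le\delta,\qquad \langle\mu,X_\ell^2\rangle\le B\Bigl(\frac{g_\ell(q)}H+\delta\Bigr).\tag{1}$$

**Proposition 2 (Learning from a sketch).** *Given a $(B,1/T)$-sketch, the inequality of Theorem 1 holds with $10B\bigl(1+\log(|\mathcal M|(T+1))\bigr)$ in place of $\Lambda_T$.*

The learner runs mirror descent on message laws (Appendix A.1). The Bellman representation of the gap is itself a sketch: draw $(h,s,a)$ from $q/H$ and return its optimal advantage. This has $B=H$ and gives the $\widetilde O(H^2)$ baseline. We reduce $B$ by lengthening the message.

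### 4.2 Deterministic transitions

**Proposition 3 (Midpoint sketch).** *With deterministic transitions there is a $(1+\lceil\log_2H\rceil,0)$-sketch with $|\mathcal M|\le HS^3+HSA$, whose polytope has a description of polynomial size.*

*Proof.* End every path in a common state at layer $H+1$. For a given path, let $d_{ij}\in[0,j-i]$ be the least loss of any path joining its states at layers $i$ and $j$. Bisect $[1,H+1]$ recursively into unit intervals, and assign each interval a message and a score:

- An interval $[i,j]$ split at $h$ has message $(i,j,s_i,s_h,s_j)$ and score $d_{ih}+d_{hj}-d_{ij}$.
- A unit interval has message $(h,s_h,a_h)$ and score $\ell_h(s_h,a_h)-d_{h,h+1}$.

Each score lies between zero and the length of its interval. The scores sum to the path's loss minus $d_{1,H+1}$, whose expectation is the gap.

The interval lengths sum to some $\Sigma\le H(1+\lceil\log_2H\rceil)=HB$. Choose $[i,j]$ with probability $(j-i)/\Sigma$, and let $X_\ell$ be its score times $\Sigma/(H(j-i))$. Then $X_\ell\in[0,B]$ has mean $g_\ell(q)/H$, which gives (1).

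Let $\mathcal P$ consist of the pairs arising from random paths with $s_1\sim\rho$. It is described by one law on feasible messages per interval, with the correct initial marginal and with each interval's endpoint law agreeing with its parent's message. Any such family is realized by sampling from the top down. ∎

## 5 Splitting the Bellman advantage across scales

With stochastic transitions, midpoint scores can be positive under an optimal policy. We must remove this noise before a large error can be charged to a long interval.

**Theorem 2 (Short gap sketches).** *Every MDP has a $(B,1/T)$-sketch in which $B$ and $\log|\mathcal M|$ are at most $\exp\bigl(O(\sqrt{\log m\cdot\log(mH)})\bigr)$.*

We give the construction here. Appendices A.2 and A.3 bound its variance and its message length.

### 5.1 A graph of fair coins

Put $\delta=1/T$. From a root, draw a decision node $(1,s)$ using $\rho$. At $(h,s)$ the policy chooses a node $(h,s,a)$. From there, move to a terminal node $[h,s,a]$ with probability $1/(H-h+1)$, and otherwise draw $(h+1,s')$ using $P_h$. Under $\pi$ the terminal node has law $q^\pi/H$.

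Replace each draw by a complete binary tree of $k=\lceil\log_2(4(H+1)(S+1)T)\rceil$ fair coins, changing its law by at most $(S+1)2^{-k}$ in total variation. There are at most $H+1$ draws, so every policy's terminal law changes by at most $\delta/4$. The resulting graph is layered. It has $N\le4SAH2^k$ nodes and depth $n\le(H+1)(k+1)$.

Fix a deterministic policy $\pi$. It defines a chain $(Y_j)$ in which each nonterminal node $y$ has two equally likely successors $y^0,y^1$, which coincide at decision nodes. The drift of a function $f$ is
$$\mathcal Lf(y)=\tfrac12\bigl(f(y^0)+f(y^1)\bigr)-f(y).$$
A *block* is a pair $(x,Z)$, where $Z$ is a set of nodes containing all terminals. The chain starts at $x$ and stops at its first time $\tau\ge0$ in $Z$. Let $\nu_y$ be the law of $Y_\tau$ from $y$, and write
$$I(f)=\mathbb E_xf(Y_\tau)-f(x),\qquad G_f(y)=\mathbb E_y\sum_{j<\tau}|\mathcal Lf(Y_j)|.$$
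By telescoping, $I(f)$ is the expected total drift, and $|f(y)-\langle\nu_y,f\rangle|\le G_f(y)$.

Let $v$ equal $\ell_h(s,a)$ at $[h,s,a]$, the average over successors at coin nodes, and the minimum over all actions at decision nodes. This optimal value function takes values in $[0,1]$, does not depend on $\pi$, and has $\mathcal Lv\ge0$. For the block from the root to the terminals,
$$r:=I(v)=G_v(\mathrm{root})\quad\text{satisfies}\quad|r-g_\ell(q^\pi)/H|\le\delta/2.\tag{2}$$

### 5.2 Entropy limits the number of stages

Fix an integer $b\ge3$, and put $D=12\log_2N$ and $M=bD/4$. A block has *order $d$* if it always stops in fewer than $b^d$ steps.

Consider a block $(x,Z)$ of order $d\ge1$. Call $y$ *far from* $x'$ if
$$\sum_z\bigl(\nu_y(z)-2\nu_{x'}(z)\bigr)_+>1/b.$$
Let $Z(x')$ consist of $Z$, the nodes at least $b^{d-1}-1$ layers after $x'$, and the nodes with a successor far from $x'$.

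Cut the trajectory into *stages*, starting from $x_1=x$. While $x_i\notin Z$, run the sub-block $(x_i,Z(x_i))$ to its exit $y_i$. If $y_i\notin Z$, take one more step to reach $x_{i+1}$. Otherwise set $x_{i+1}=y_i$.

**Lemma 1 (Few stages).** *Each sub-block has order $d-1$, and $y_i$ is not far from $x_i$. From the start of any stage, the conditional expected number of remaining stages is at most $M$.*

*Proof.* The layer cutoff gives the order. Either $y_i=x_i$, or the predecessor of $y_i$ lies outside $Z(x_i)$ and so has no far successor.

At most one stage has $y_i\in Z$. At most $b-1$ others reach the layer cutoff, since each uses $b^{d-1}$ steps. In every other stage $y_i$ has a far successor, so $x_{i+1}$ is far from $x_i$ with conditional probability at least one half.

The inequality $t\log t-t+1\ge(t-2)_+\log2$ shows that in this event $\mathrm{KL}(\nu_{x_{i+1}}\|\nu_{x_i})\ge1/b$ bits. Since $\nu_{x_i}$ is the conditional mean of $\nu_{x_{i+1}}$, the expected divergence equals the expected drop in entropy. These drops sum to at most $\log_2N$. The expected number of stages is therefore at most $b+2b\log_2N\le M$. ∎

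### 5.3 An exact splitting

Put $\theta=3/b$ and fix an integer $R\ge1$. For a stage starting at $x'$, draw independent *anchors* $z_1,\dots,z_R\sim\nu_{x'}$, independently of the rest of the trajectory. Define
$$c_z(y)=\min\{\nu_y(z)/\nu_{x'}(z),\,2\}\qquad\text{for }y\in Z(x').$$
At every other node, let $c_z$ be its expected value on first hitting $Z(x')$. Then $0\le c_z\le2$, and $\mathcal Lc_z=0$ off $Z(x')$.

For a function $f$ from nodes to $[-1,1]$, set
$$Uf=\frac1R\sum_{j=1}^Rf(z_j)c_{z_j},\qquad w=f-Uf,\qquad f'=\mathrm{clip}_{[-1,1]}(w/\theta),\qquad e=w-\theta f'.$$
Thus $|e|\le3$ and
$$f=Uf+\theta f'+e.\tag{3}$$
The first term has no drift in the sub-block. The second is a problem of the same kind at a smaller scale. The third vanishes with high probability when $f$ has no drift.

We now define the *probe measure* $\lambda$ of a block. It is a finitely supported measure on functionals $\phi$, called probes, that map such functions $f$ to $[-8,8]$. For order zero, $\lambda=0$. For order $d\ge1$, run the chain and add two terms for each stage:

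1. A unit mass at the probe $f\mapsto e(y_i)-e(x_i)+\mathbf 1\{y_i\notin Z\}\,\mathcal Lf(y_i)$.
2. The probe measure of the sub-block, multiplied by $\theta$, with each probe $\phi$ replaced by $f\mapsto\phi(f')$.

Let $\lambda$ be the expectation of this sum over the trajectory and the anchors. It does not depend on $f$.

**Lemma 2 (Exact splitting).** *For a block of order $d$, the mass of $\lambda$ is at most $W_d=bD^d$, and $\int\phi(f)\,d\lambda=I(f)$ whenever $|f|\le1$.*

*Proof.* Order zero is immediate. By induction and Lemma 1, the mass is at most $M(1+\theta W_{d-1})=bD/4+3W_d/4\le W_d$.

Let $I'$ denote $I$ for the sub-block of stage $i$. For fixed anchors, (3) gives $I'(f)=\theta I'(f')+I'(e)$. By induction, the conditional expected contribution of the stage is therefore that of $f(x_{i+1})-f(x_i)$. These increments telescope. ∎

The probes are signed, so an exact mean does not yet bound the variance. The next lemma does.

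**Lemma 3 (Small drift gives small probes).** *Let $p=2\exp(-R/(8b^2))$. For a block $(x,Z)$ of order $d$ and $|f|\le1$,*
$$\int|\phi(f)|\,d\lambda\le K_dG_f(x)+\zeta_d,\qquad K_d=22b^2D^d,\quad\zeta_d=72pb^3D^d.$$

About $\log n/\log b$ levels reach single steps. Each level costs a factor $D=O(m)$, whereas the powers of $b$ are paid only once. Balancing these two costs gives Theorem 2.

## 6 Discussion

Causal amplification makes a single selection error expensive. Our results show that it cannot compound across polynomially many layers unless the MDP is very large: a minimax cost of $H^{1+\Omega(1)}$ inside a cone requires $\exp(H^{\Omega(1)})$ state-action pairs. Below that size, finding the entire cone costs little more than one wrong first action.

**Limitations.** We assume known transitions and full information, and the square-root bound tunes $\varepsilon$ using $\kappa$ and $\Delta$. For stochastic transitions the learner optimizes over mixtures of all deterministic policies, and we have no polynomial-time implementation.

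**The remaining overhead.** We determine the exponent of $H$, but do not know whether $\Lambda_T$ can be polylogarithmic. By Proposition 1, such a bound would need at least the power $3/2$ of $\log S$.

**Reproducibility statement.** The paper has no experiments. Proofs omitted above appear in Appendices A and B.

## References

- A. Ambainis, D. Leung, L. Mančinska, M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937, 2008.
- I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.
- Y. Faenza, S. Fiorini, R. Grappe, H. R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. *Mathematical Programming*, 2015.
- Z. Fan, A. Maiti, K. Jamieson, L. J. Ratliff, G. Farina. On the universal near optimality of Hedge in combinatorial settings. arXiv:2510.17099, 2025.
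- M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- S. G. Henderson, P. W. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research*, 2002.
- M. Herbster, M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- K. Hidajat. Priced motion through optimal faces: a normal-fan geometry for non-stationary adversarial MDPs. arXiv:2606.29092, 2026.
- T. Jin, L. Huang, H. Luo. The best of both worlds: stochastic and adversarial episodic MDPs with unknown transition. *NeurIPS*, 2021.
- W. M. Koolen, M. K. Warmuth, J. Kivinen. Hedging structured concepts. *COLT*, 2010.
- M. Li, T. Tsuchiya, K. Yamanishi. Data- and variance-dependent regret bounds for online tabular MDPs. arXiv:2602.01903, 2026.
- H. Rahmanian, M. K. Warmuth, S. V. N. Vishwanathan. Online dynamic programming. arXiv:1706.00834, 2017.
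- S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
- W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *JCSS*, 1970.
- P. Zhao, L.-F. Li, Z.-H. Zhou. Dynamic regret of online Markov decision processes. *ICML*, 2022.
- A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## A Proofs from the main text

### A.1 Learning from a sketch

*Proof of Proposition 2.* Put $\eta=\varepsilon/(2B)$ and $X_t=X_{\ell_t}$, and let $\tilde\mu_1$ be uniform on $\mathcal M$. In round $t$, set $\bar\mu_t=(T\tilde\mu_t+\tilde\mu_1)/(T+1)$. Choose $(\mu_t,q_t)\in\mathcal P$ with $q_t\in\mathcal C_t$ to minimize $\mathrm{KL}(\mu_t\|\bar\mu_t)$. Play $q_t$, and update $\tilde\mu_{t+1}\propto\mu_t\exp(-\eta X_t)$.

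Fix $(\mu,u)\in\mathcal P$. For $t\in\mathcal I$, the Pythagorean inequality for relative entropy gives
$$\mathrm{KL}(\mu\|\mu_t)\le\mathrm{KL}(\mu\|\bar\mu_t)\le\min\bigl\{\log(|\mathcal M|(T+1)),\ \mathrm{KL}(\mu\|\tilde\mu_t)+1/T\bigr\}.$$
Since $\exp(-s)\le1-s+s^2$ for $|s|\le1$,
$$\mathrm{KL}(\mu\|\tilde\mu_{t+1})\le\mathrm{KL}(\mu\|\mu_t)-\eta\langle\mu_t-\mu,X_t\rangle+\eta^2\langle\mu_t,X_t^2\rangle.$$
Let $\mathcal R$ and $\mathcal U$ be the total gaps of the learner and of $u$ on $\mathcal I$, divided by $H$. Put $D_0=1+\log(|\mathcal M|(T+1))$. Summing over $\mathcal I$ and applying (1) yields
$$\mathcal R-\mathcal U\le2+D_0/\eta+\eta B(\mathcal R+1).$$
As $\eta B=\varepsilon/2$ and $(1-\varepsilon/2)^{-1}\le1+\varepsilon\le2$, we obtain $\mathcal R\le(1+\varepsilon)\mathcal U+10BD_0/\varepsilon$. ∎

### A.2 Absolute values of the probes

*Proof of Lemma 3.* We use induction on $d$, with order zero immediate. Write $K=K_{d-1}$, and first consider one stage starting at $x'$.

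**The excess at the exit.** Fix a possible exit $y$ of the sub-block. Over the anchors, $Uf(y)$ has mean $\sum_z\min\{\nu_y(z),2\nu_{x'}(z)\}f(z)$. By Lemma 1 this is within $1/b$ of $\langle\nu_y,f\rangle$. The terms averaged in $Uf(y)$ lie in $[-2,2]$, so Hoeffding's inequality puts $Uf(y)$ within $1/b$ of its mean except with probability $p$. In that case $|w(y)|\le G_f(y)+2/b$. Since $|e|=(|w|-3/b)_+\le3$,
$$\mathbb E_{\rm anchors}|e(y)|\le\bigl(G_f(y)-1/b\bigr)_++3p.\tag{4}$$

**The drift created by clipping.** Now fix the anchors. Let $G'$ denote expected total absolute drift in the sub-block from $x'$, and let $\bar e=\mathbb E|e(y)|$ over its exit. Because $Uf$ has no drift there, $G'_w=G'_f$.

If $\psi\ge0$ is convex and 1-Lipschitz, Jensen's inequality gives $\mathcal L\psi(w)\ge-|\mathcal Lw|$. Hence $|\mathcal L\psi(w)|\le\mathcal L\psi(w)+2|\mathcal Lw|$. Summing each inequality along the sub-block gives
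$$\psi(w(x'))\le\mathbb E\psi(w(y))+G'_f,\qquad G'_{\psi(w)}\le\mathbb E\psi(w(y))+2G'_f.$$
Apply these to $\psi_\pm(s)=(\pm s-\theta)_+$. Since $|e|=\psi_+(w)+\psi_-(w)$ and $\theta f'=w-\psi_+(w)+\psi_-(w)$,
$$|e(x')|\le\bar e+2G'_f,\qquad\theta G'_{f'}\le\bar e+5G'_f.$$

Let $\gamma\ge G'_f$ be the expected absolute drift of $f$ during the stage, including its extra step. The stage's unit probe has expected absolute value at most $2\bar e+2\gamma$. By induction, its recursive part contributes at most $K(\bar e+5\gamma)+\theta\zeta_{d-1}$. Averaging over anchors and using (4), the stage contributes at most
$$(K+2)\,\mathbb E\bigl(G_f(y)-1/b\bigr)_++(5K+2)\gamma+3p(K+2)+\theta\zeta_{d-1}.\tag{5}$$

**Summing the stages.** Let $\sigma$ be the first index with $G_f(y_\sigma)>1/b$, or infinity if there is none. The process $G_f(Y_{j\wedge\tau})$ is a nonnegative supermartingale, so optional stopping gives
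$$\mathbb E[G_f(y_\sigma);\,\sigma<\infty]\le G_f(x),\qquad\Pr(\sigma<\infty)\le bG_f(x).$$
Whether $i\le\sigma$ is known at the start of stage $i$, so we may sum (5) over these stages. Among them, $(G_f(y_i)-1/b)_+$ vanishes unless $i=\sigma$, so its sum has expectation at most $G_f(x)$. The same bound holds for the sum of the $\gamma$ terms.

The stages after $\sigma$ have conditional expected mass at most $M(1+\theta W_{d-1})\le W_d$, and every probe is bounded by $8$. Altogether,
$$\int|\phi(f)|\,d\lambda\le(6K+4+8bW_d)\,G_f(x)+M\bigl(3p(K+2)+\theta\zeta_{d-1}\bigr).$$
Since $D\ge12$, the coefficient of $G_f(x)$ is at most $(11+1+8)b^2D^d\le K_d$. Since $K+2\le24b^2D^{d-1}$, the remainder is at most $(18+54)pb^3D^d=\zeta_d$. ∎

### A.3 From probes to messages

*Proof of Theorem 2.* Call a quantity *moderate* if it is at most $\exp(O(\sqrt{\log m\cdot\log(mH)}))$. Choose
$$L=\Bigl\lceil\sqrt{\log(mH)/\log m}\Bigr\rceil,\qquad b=2+\lceil n^{1/L}\rceil,\qquad R=\bigl\lceil8b^2\log(288b^3D^LT)\bigr\rceil.$$
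The root block has order $L$, and $\zeta_L\le\delta/2$. Because $n=O(Hm)$ and $D=O(m)$, the quantities $m$, $L$, $b$, $D^L$, $R$, $W_L$ and $K_L$ are all moderate.

A probe applies at most $L-1$ maps $f\mapsto f'$ and then one unit probe. List its at most $LR$ anchors, together with the at most four nodes $x_i,y_i,y_i^0,y_i^1$ used by that unit probe. The restriction of each $f'$ to this list depends only on the restrictions of $f$ and of the functions $c_z$. The probe is therefore specified by the list, the number of maps, the bit $\mathbf 1\{y_i\notin Z\}$, and a table giving each anchor's function $c_z$ on the list.

Round the table entries down to multiples of $\xi=\delta/(20b^LW_L)$. The rounded probe is still bounded by $8$. Suppose the exact and rounded inputs to a map differ by at most $\alpha$ on the list. Their residuals $w$ then differ by at most $3\alpha+\xi$, and their outputs $f'$ by at most $b\alpha+b\xi/3$. Starting from $\alpha=0$, we have $\alpha\le b^L\xi$ throughout. The final values differ by at most
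$$2(3\alpha+\xi)+2\alpha\le10b^L\xi=\delta/(2W_L).$$

Let $\mathcal M$ consist of all such rounded specifications and a null message with value zero. This set does not depend on the policy, and
$$\log|\mathcal M|=O\bigl(LR\log N+L^2R^2\log(1/\xi)\bigr)$$
is moderate. For each deterministic $\pi$, let $\mu_\pi$ be the rounded version of $\lambda/W_L$ for the root block, with the remaining mass on the null message. Define $X_\ell(\phi)=W_L\,\phi(v)$.

Lemmas 2 and 3, together with (2), give
$$|\langle\mu_\pi,X_\ell\rangle-r|\le\delta/2,\qquad\langle\mu_\pi,|X_\ell|\rangle\le K_Lr+\delta\le K_L\bigl(g_\ell(q^\pi)/H+\delta\bigr).$$
As $|X_\ell|\le8W_L$, condition (1) holds for $(\mu_\pi,q^\pi)$ with the moderate constant $B=8W_LK_L$. The gap is affine in $q$, so (1) extends to the convex hull $\mathcal P$ of these pairs. ∎

## B Separations and lower bounds

*Proof of Proposition 1(a).* Let the first action choose between two absorbing states. In each of $T=1+\lfloor\Delta/H\rfloor$ rounds, give one of them loss one per step, chosen by an independent fair coin. All other losses are zero. The better state is chosen by the coin at most $\lfloor T/2\rfloor\le T-1$ times, so its total gap is at most $\Delta$. Every learner's expected regret against it is
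$$(H-1)\,\mathbb E\bigl|\mathrm{Bin}(T,\tfrac12)-T/2\bigr|=\Omega(H\sqrt T)=\Omega(\sqrt{H\Delta}+H).\qquad∎$$

*Proof of Proposition 1(b).* Let $\chi_1,\dots,\chi_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix. Every $a\in\{\pm1\}^k$ equals $\sum_i\beta_i\chi_i$ with $\sum_i\beta_i^2=1$, so $\sum_i|\beta_i|\le\sqrt k$. Hence there is a law on $\{\pm\chi_1,\dots,\pm\chi_k\}$ with mean $a/\sqrt k$.

The actions are $\pm1$. Divide the first $Jk$ layers into $J$ groups of $k$. During group $j$, the state stores the actions $a_j=(a_{j,1},\dots,a_{j,k})$ in a buffer. The group's last transition clears the buffer and records a signed row $\omega_j$ with conditional mean $a_j/\sqrt k$. After the last group the state stays fixed for the remaining $H'=H-Jk\ge H/2$ layers. Each layer needs at most $2^k(2k)^J$ states.

There is one round for each pair $(j,i)$, with an independent uniform sign $\sigma_{j,i}$. Its loss is $(1-\sigma_{j,i}\omega_{j,i})/2$ at each of the last $H'$ layers and zero before them. A policy's expected loss in this round is
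$$\frac{H'}2\Bigl(1-\frac{\sigma_{j,i}\,\mathbb E[a_{j,i}]}{\sqrt k}\Bigr).$$
The policy that plays $a_{j,i}=\sigma_{j,i}$ at every layer is therefore optimal in every round. The learner's play is independent of the current sign, so its expected gap is $H'/(2\sqrt k)$. Summing over the $Jk$ rounds gives at least $HJ\sqrt k/4$. ∎
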